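# What the QQ Plot of Double Probability Integral Transform Residuals Reveals about a Poisson Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A QQ plot pools residuals and forgets which fitted value each one came from. We ask how much this costs for the double probability integral transform (DPIT) residuals of Yang (2024) in Poisson regression. We assume that the fitted mean lies in a compact subinterval of $(0,\infty)$ and that the outcome is Poisson given an arbitrary random true mean. This allows omitted covariates, a wrong link, random effects and zero inflation. If the fitted mean has a known continuous distribution, the population QQ plot determines the entire joint distribution of the fitted and true means, and any segment at its upper end suffices. If the true mean is also bounded, the gap between the plot and the diagonal is, up to constant factors, the mean squared error of the fit plus the gap of the ordered curve based on fitted values. The constants depend only on the bounds but are not explicit. For sample residuals with $d$ estimated coefficients and few tied fitted values, this comparison holds up to an error of order $\sqrt{d/n}$. We also exhibit local link errors that the DPIT plot detects but that no test based only on the values of randomized quantile residuals can detect.

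## 1 Introduction

Poisson regression is the usual first model for counts such as insurance claims, hospital visits and manufacturing defects. It can fail because a covariate is missing, the link is wrong, subjects are heterogeneous, or some subjects never have an event. In each case the outcome may still be Poisson given a true mean $M$, but $M$ differs from the fitted mean $\Lambda$. The joint distribution of $(\Lambda,M)$ describes where the model errs and by how much.

Such errors are commonly sought in a quantile-quantile (QQ) plot of residuals. Let $F(\cdot|\lambda)$ be the Poisson distribution function. The probability integral transform $F(Y|\Lambda)$, which underlies the residuals of Cox and Snell (1968), is not uniform even under the correct model. Dunn and Smyth (1996) restore uniformity by adding noise. Yang (2024) instead applies a second transformation $G$, the distribution function that $F(Y|\Lambda)$ would have if the model were correct. The resulting double probability integral transform (DPIT),

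$$r=G\{F(Y|\Lambda)\},\tag{1}$$

involves no randomization, and it is uniform under the model when $\Lambda$ is continuously distributed. Yang derives the null asymptotics and interprets the shape of the plot heuristically. She regards the residuals as of limited use for checking the mean structure, and introduces an ordered curve for that purpose.

It is natural to ask when two different failures of the model produce the same plot. One expects this to happen often, since the plot is a function of one variable and the distribution of $(\Lambda,M)$ is a function of two.

Earlier work supports this expectation. Hamill (2001) constructed wrong forecasts with flat rank histograms. For binary outcomes, Gneiting and Ranjan (2013) showed that uniformity of the randomized transform is equivalent to conditional calibration. Gneiting and Resin (2023) showed that with three outcome values this fails, even if marginal calibration is also assumed. Czado et al. (2009) averaged out the noise in the randomized transform, and Kheifets and Velasco (2017) and Yang et al. (2026) built tests on that idea. Kheifets and Velasco computed the drift under local alternatives and pointed out that a pooled statistic checks the model only on average. In mixture theory, one-parameter Poisson mixtures are identifiable, whereas normal mixtures over both parameters are not (Teicher, 1960, 1961). We know of no earlier result that recovers the joint distribution of fitted and true means from pooled residuals.

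In this paper, we show that for Poisson regression with fitted means in a compact subinterval of $(0,\infty)$, pooling loses nothing at the population level. Section 2 shows that the distribution of $F(Y|\Lambda)$ determines that of $(\Lambda,M)$, with no restriction on $M\ge0$. For bounded $M$, Section 3 finds the exact order of the gap in the QQ plot, relates it to the ordered curve, and treats estimated coefficients. Section 4 gives examples, a comparison with randomized residuals, and limitations. Section 5 concludes. Proofs are in the appendices.

## 2 Identification from the QQ Plot

### 2.1 Setting

Write $p(k|m)=e^{-m}m^k/k!$, and set $p(-1|m)=F(-1|m)=0$. Fix $0<a<b<\infty$.

**Assumption 2.1.** The fitted mean $\Lambda$ takes values in $[a,b]$, and the true mean $M$ takes values in $[0,\infty)$. Given $(\Lambda,M)$, the outcome $Y$ is Poisson with mean $M$.

Here $\Lambda$ can be thought of as $\exp(\mathbf X'\boldsymbol\beta^*)$, where $\boldsymbol\beta^*$ is the limit of the estimated coefficients. No relation between $\Lambda$ and $M$ is assumed. A gamma distributed $M/\Lambda$ gives negative binomial data, and an atom of $M$ at zero gives zero-inflated data.

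Let $k_t(\lambda)=\max\{k\ge-1:F(k|\lambda)\le t\}$ for $0<t<1$. The model-based and actual distribution functions of $F(Y|\Lambda)$ are

$$G(t)=\mathrm E\,F\{k_t(\Lambda)|\Lambda\},\qquad \tilde G(t)=\mathrm E\,F\{k_t(\Lambda)|M\}.\tag{2}$$

If $\Lambda$ has no atoms, $G$ is continuous. Every $G$-null set is $\tilde G$-null because $p(k|\Lambda)>0$. The distribution function $H$ of the DPIT (1) then satisfies

$$H\{G(t)\}=\tilde G(t).\tag{3}$$

The population QQ plot is the graph of $H^{-1}$.

### 2.2 Continuous and Binary Outcomes

Two simpler models show what pooling ordinarily destroys. Suppose that $Y$ is $N(M,1)$ and the model is $N(\Lambda,1)$. The residual distribution then depends only on the distribution of $M-\Lambda$, so it cannot tell at which fitted values the errors occur. Suppose instead that $Y$ is Bernoulli with mean $M$. The data then depend on $M$ only through $\mathrm E(M|\Lambda)$, so heterogeneity is invisible. Neither loss occurs for Poisson outcomes.

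### 2.3 Poisson Outcomes

**Theorem 2.1.** *Let $(\Lambda,M,Y)$ and $(\Lambda',M',Y')$ satisfy Assumption 2.1. Then $(\Lambda,M)$ and $(\Lambda',M')$ have the same distribution under either of the following conditions.*

1. *$F(Y|\Lambda)$ and $F(Y'|\Lambda')$ have the same distribution.*
2. *$\Lambda$ and $\Lambda'$ have the same atomless distribution, and the distribution functions of the two DPITs agree on $(s_0,1)$ for some $s_0<1$.*

Thus, given the distribution of the fitted values, the plot determines the calibration curve $\mathrm E(Y|\Lambda=\lambda)$. It also determines the overdispersion and the probability of a structural zero at almost every fitted value. In particular, the plot coincides with the diagonal near its upper end only if $M=\Lambda$ almost surely.

The difficulty is that a residual value $t$ can come from any count $k$ for which $F(k|\lambda)=t$ has a solution $\lambda\in[a,b]$. The number of such counts tends to infinity as $t\to1$. The next theorem shows that their contributions can nevertheless be separated.

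For a smooth function $\psi$ with compact support in $(0,1)$, define

$$S_\psi(\lambda,m)=\sum_{k\ge0}\psi\{F(k|\lambda)\}\,p(k|m),$$

so that $\mathrm E\,\psi\{F(Y|\Lambda)\}=\mathrm E\,S_\psi(\Lambda,M)$. Let $\mathcal B$ be the space of functions on $[a,b]\times[0,\infty)$ whose partial derivatives of orders zero to two are continuous and bounded. Its norm is the largest of their supremum norms. The sum defining $S_\psi$ is finite, so $S_\psi\in\mathcal B$.

**Theorem 2.2.** *Let $0<t_0<1$, let $k\ge3$ be an integer, and let $f\in C^2[a,b]$. Then $f(\lambda)p(k|m)$ lies in the closure in $\mathcal B$ of $\{S_\psi:\psi\in C_c^\infty(t_0,1)\}$.*

The expectation of $f(\Lambda)p(k|M)$ is $\mathrm E\{f(\Lambda)1(Y=k)\}$, which seems to require the pairing of outcomes with fitted values. Theorem 2.2 approximates it by the mean of a function of the residual alone, uniformly over all distributions allowed by Assumption 2.1.

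The proof, in Appendix A, lets the count be a complex variable. Along a level curve of $F$, a large count $z$ changes only by a factor $1+O(1/\log|z|)$ as $\lambda$ crosses $[a,b]$. This change is slow enough for Carlson's uniqueness theorem to apply to each Fourier mode of the integer lattice separately. The modes together then separate the values of $\lambda$.

## 3 The QQ Plot and the Ordered Curve

### 3.1 Size of the Gap

We now quantify how far a wrong model moves the plot. Define

$$D=\sup_t|\tilde G(t)-G(t)|,\qquad L=\sup_x\big|\mathrm E\{(M-\Lambda)1(\Lambda\le x)\}\big|,\qquad V=\mathrm E(M-\Lambda)^2.$$

When $\Lambda$ has no atoms, (3) shows that $D$ is the largest vertical distance between the QQ plot and the diagonal.

The quantity $L$ is unchanged if $M$ is replaced by $Y$. It is the population version of a cumulative residual statistic (Su and Wei, 1991; Stute and Zhu, 2002). If $\mathrm EY=\mathrm E\Lambda$, as for a log-linear maximum likelihood fit with an intercept, then $L/\mathrm EY$ is the largest vertical distance between the diagonal and Yang's ordered curve with the fitted value as threshold variable.

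**Theorem 3.1.** *There are constants $0<c<C<\infty$, depending only on $a$ and $b$, such that under Assumption 2.1 with $M\le b$,*

$$c\,(L+V)\le D\le C\,(L+V).$$

The substance is the lower bound. It requires no density for $\Lambda$, no smoothness of the true regression function, and no closeness of $M$ to $\Lambda$. Overestimation in one region, underestimation in another and heterogeneity in a third can never cancel in the plot by more than a fixed factor.

The plot also controls ordered curves based on variables that were never recorded. If $Z$ is any variable with $\mathrm E(Y|\Lambda,M,Z)=M$, the Cauchy–Schwarz inequality gives

$$\sup_x\big|\mathrm E\{(Y-\Lambda)1(Z\le x)\}\big|\le\sqrt V\le\sqrt{D/c}.\tag{4}$$

### 3.2 Sample Properties

Let $n\ge2$, and fix $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and $m_1,\dots,m_n\in[0,b]$. Let the $Y_i$ be independent Poisson variables with means $m_i$. Random covariates and random effects are covered by conditioning on them.

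For an arbitrary estimator $\hat{\boldsymbol\beta}$, put $\hat\lambda_i=\exp(\mathbf x_i'\hat{\boldsymbol\beta})$ and $A_i=F(Y_i|\hat\lambda_i)$. The leave-one-out DPIT residuals of Yang (2024) are

$$\hat r_i=\frac1{n-1}\sum_{j\ne i}F\{k_{A_i}(\hat\lambda_j)|\hat\lambda_j\}.$$

The gap in their QQ plot is $\hat D=\max_i|\hat r_{(i)}-i/n|$. The unobserved errors of the fit are

$$L_n=\sup_x\Big|\frac1n\sum_i(m_i-\hat\lambda_i)1(\hat\lambda_i\le x)\Big|,\qquad V_n=\frac1n\sum_i(m_i-\hat\lambda_i)^2.$$

Let $\mathcal E$ be the event that all fitted values lie in $[a,b]$ and none occurs more than $\sqrt n$ times.

**Theorem 3.2.** *There is a random variable $\Delta_n\ge0$ with $\mathrm E\Delta_n\le C'\sqrt{d/n}$ such that, on $\mathcal E$,*

$$c\,(L_n+V_n)-\Delta_n\le\hat D\le C\,(L_n+V_n)+\Delta_n.$$

*Here $c$ and $C$ are the constants of Theorem 3.1, and $C'$ depends only on $b$.*

Suppose that $d$ is fixed and $\Pr(\mathcal E)\to1$. Then $\sqrt n\hat D\to\infty$ in probability if and only if $\sqrt n(L_n+V_n)\to\infty$ in probability. Under a correct model with bounded covariates and a root-$n$ consistent estimator, $\sqrt n\hat D=O_p(1)$. The plot therefore detects every error in the means whose root mean square is of larger order than $n^{-1/4}$.

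This rate is familiar from finite mixtures (Chen, 1995), and no procedure can improve it. Take known $\lambda_i\in[a,b-\epsilon]$ with $\epsilon\le a$, and let $m_i=\lambda_i\pm\epsilon$ with independent fair signs. We have

$$\sum_k\frac{p(k|m)p(k|m')}{p(k|\lambda)}=\exp\Big\{\frac{(m-\lambda)(m'-\lambda)}{\lambda}\Big\}.\tag{5}$$

Hence the $\chi^2$ divergence of the full data from the model is $\prod_i\cosh(\epsilon^2/\lambda_i)-1$, which tends to zero if $n\epsilon^4\to0$.

## 4 Examples

### 4.1 Three Common Misspecifications

The table applies Theorem 3.1 as $\epsilon\downarrow0$. The function $g$ and the variable $W$ are bounded, and neither $g(\Lambda)$ nor $W$ vanishes almost surely. We take $b$ large enough that $M\le b$.

| Misspecification | True mean $M$ | Order of $L$ | Order of $V$ | Order of $D$ |
|---|---|---|---|---|
| Wrong link | $\Lambda+\epsilon g(\Lambda)$ | $\epsilon$ | $\epsilon^2$ | $\epsilon$ |
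| Omitted covariate | $\Lambda+\epsilon W$, with $\mathrm E(W\mid\Lambda)=0$ | $0$ | $\epsilon^2$ | $\epsilon^2$ |
| Zero inflation | $0$ with probability $\epsilon$ given $\Lambda$, otherwise $\Lambda/(1-\epsilon)$ | $0$ | $\epsilon$ | $\epsilon$ |

Every link error appears in the plot at first order. In the normal model of Section 2.2, by contrast, a link error with $\mathrm Eg(\Lambda)=0$ appears only at second order.

In the second row, the ordered curve with threshold variable $W$ has a gap of order $\epsilon$, so the square root in (4) cannot be improved. This agrees with Yang's finding that ordering by an omitted covariate is especially revealing.

### 4.2 Comparison with Randomized Quantile Residuals

On the uniform scale, the residual of Dunn and Smyth (1996) is $U=F(Y-1|\Lambda)+U_0\,p(Y|\Lambda)$, where $U_0$ is an independent uniform variable. The added noise can erase link errors that the DPIT plot displays.

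Let $\Lambda$ be uniform on $[a,b]$. Let $\phi\ne0$ be a smooth odd function supported in $[-1,1]$. For small $h>0$, put

$$\phi_h(\lambda)=h^{3/2}\phi\Big(\frac{\lambda-(a+b)/2}{h}\Big),\qquad M=\Lambda\{1+\phi_h'(\Lambda)\}.\tag{6}$$

**Proposition 4.1.** *Draw $n$ independent observations from (6) with $h=n^{-2/7}$, and compute both kinds of residuals with $\Lambda_i$ as the fitted values. Then $\sqrt n\hat D\to\infty$ in probability, whereas $\sqrt n\hat D=O_p(1)$ when $M=\Lambda$. In contrast, the total variation distance between the distribution of $(U_1,\dots,U_n)$ and the uniform distribution on $(0,1)^n$ tends to zero.*

The last statement covers every test that uses only the values of the randomized residuals, including every test based on their QQ plot. It does not cover plots against covariates or the averaged transform of Czado et al. (2009).

### 4.3 Limitations

The results concern outcomes that are mixed Poisson given the fitted value. They say nothing about underdispersed outcomes.

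The condition $a>0$ cannot be removed from the first part of Theorem 2.1. For any $(\Lambda,M)$, the pair $\Lambda'=-\log F(Y|\Lambda)\in(0,b]$, $M'=0$ produces the same Cox–Snell residual.

Theorem 2.1 gives identification without a rate. Estimating a Poisson mixing distribution is difficult even from the original counts (Roueff and Rydén, 2005).

Finally, the constant $c$ in Theorem 3.1 comes from the Hahn–Banach theorem and is not explicit. It may be extremely small for a wide interval $[a,b]$. Theorem 3.2 therefore gives rates for fixed $a$ and $b$, but no numerical guarantee at a given sample size.

## 5 Conclusion

For Poisson regression with mixed Poisson outcomes and continuously distributed fitted means in a compact positive range, the DPIT QQ plot and the distribution of the fitted values determine the joint distribution of fitted and true means. With bounded true means, the gap in the plot has the order of $L+V$.

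This clarifies the roles of the two diagnostics. In terms of rates, the QQ plot already detects whatever the ordered curve based on fitted values detects. Ordering by a candidate covariate adds something different, since it can turn a second-order signal into a first-order one.

Two questions remain open. The first is the dependence of $c$ on $a$ and $b$. The second is whether Theorem 2.1 holds for a negative binomial working model. There the count changes by a factor bounded away from one along a level curve, so our argument does not apply.

## Appendix A: Proof of Theorem 2.2

We use three classical facts.

* **Carlson's theorem** (Titchmarsh, 1939, §5.8). Suppose that a function is holomorphic and $O(e^{c_1|z|})$ on a closed half-plane $\Re z\ge R$, and $O(e^{-c_2|z|})$ on its boundary, with $c_2>0$. Then it vanishes identically.
* **Weyl's lemma** (Hörmander, 1990, §4.4). A distribution on an open subset of $\mathbb C$ that is annihilated by $\bar\partial=(\partial_x+i\partial_y)/2$ is a holomorphic function.
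* **Approximation on arcs** (Rudin, 1987, Theorem 20.5). Every continuous function on a simple arc in $\mathbb C$ is a uniform limit of polynomials in the complex variable.

We also use the classical device of encoding a sum over the integers by the poles of $1/\sin\pi z$.

We may allow complex-valued functions and take real parts at the end. Let $T$ be a bounded linear functional on $\mathcal B$ with

$$T(S_\psi)=0\quad\text{for all }\psi\in C_c^\infty(t_0,1).\tag{7}$$

By the Hahn–Banach theorem, it suffices to prove that $T\{f(\lambda)p(k|m)\}=0$. Throughout, $T$ acts on the variables $(\lambda,m)$, and $C$ denotes a constant that may change from line to line.

**Step 1: Complex counts.** Put $\gamma(\xi,m)=m^{\xi-1}e^{-m}/\Gamma(\xi)$, so that $p(k|m)=\gamma(k+1,m)$. For real $x\ge1$, the gamma density $\gamma(x,\cdot)$ is at most one. The product formula for $\Gamma$ then gives

$$|\gamma(x+iy,m)|\le\prod_{j\ge0}\Big\{1+\frac{y^2}{(x+j)^2}\Big\}^{1/2}\le\Big(\frac{\sinh\pi y}{\pi y}\Big)^{1/2}\le e^{\pi|y|/2}.$$

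Since $\partial_m\gamma(\xi,m)=\gamma(\xi-1,m)-\gamma(\xi,m)$, we have

$$|\partial_m^j\gamma(\xi,m)|\le4e^{\pi|\Im\xi|/2},\qquad j\le2,\quad \Re\xi>3,\quad m\ge0.\tag{8}$$

By Cauchy's estimates, $\xi\mapsto\gamma(\xi,\cdot)$ is a holomorphic $\mathcal B$-valued function on $\Re\xi>3$. The same holds for $z\mapsto\gamma\{\xi(z,\lambda),m\}$ whenever $\xi(z,\lambda)$ is smooth, is holomorphic in $z$, and has real part greater than 3.

**Step 2: Level curves of the residual.** The regularized incomplete gamma function is

$$P(z,\lambda)=\int_0^\lambda\gamma(z,u)\,du=\frac{\lambda^ze^{-\lambda}}{\Gamma(z+1)}\,s(z,\lambda),\qquad s(z,\lambda)=\sum_{j\ge0}\frac{\lambda^j}{(z+1)\cdots(z+j)}.$$

It satisfies $F(k|\lambda)=1-P(k+1,\lambda)$. For real $z>0$, it is strictly decreasing in $z$ and tends to zero as $z\to\infty$.

For $\Re z$ large, $s=1+O(1/|z|)$ and $s_z=O(1/|z|)$, where subscripts denote partial derivatives. Also $(\Gamma'/\Gamma)(z+1)=\log z+O(1/|z|)$. Hence

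$$v(z,\lambda):=-\frac{P_\lambda}{P_z}=\frac{z}{\lambda s\{(\Gamma'/\Gamma)(z+1)-\log\lambda-s_z/s\}}=\frac{z}{\lambda\log(z/\lambda)}+O\Big(\frac1{\log|z|}\Big).\tag{9}$$

This holds uniformly for $\lambda$ in a small complex neighborhood of $[a,b]$. Cauchy's estimates give $|v|+|v_\lambda|\le C|z|$ and $|v_z|\le C/\log|z|$.

Let $z=|z|e^{i\theta}$ with $|\theta|\le\pi/2$ and $|z|\ge eb$, and let $\lambda\in[a,b]$. Since $\cos\theta+\theta\sin\theta\ge1$,

$$\Re\frac{z}{\log(z/\lambda)}=\frac{|z|\{\cos\theta\,\log(|z|/\lambda)+\theta\sin\theta\}}{|\log(z/\lambda)|^2}\ge\frac{|z|}{|\log(z/\lambda)|^2}.$$

This dominates the remainder in (9). Thus $\Re v>0$ on $\Omega=\{\Re z>R\}$ for a sufficiently large $R>3$.

For $z\in\Omega$, let $\zeta=\zeta(z,\lambda)$ solve

$$\zeta_\lambda=v(\zeta,\lambda),\qquad\zeta(z,a)=z.$$

Because $\Re v>0$ and $v$ grows at most linearly, the solution exists on $[a,b]$, with $\Re\zeta\ge\Re z$ and $|\zeta|\le C|z|$. It is smooth, holomorphic in $z$, and real for real $z$. By the definition of $v$,

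$$P\{\zeta(z,\lambda),\lambda\}=P(z,a).\tag{10}$$

Moreover, $\zeta_z=\exp\int_a^\lambda v_z\{\zeta(z,u),u\}\,du$. For $z=x+iy$ we obtain

$$|\zeta_z-1|\le\frac C{\log x},\qquad|\Im\zeta-y|\le\frac{C|y|}{\log x},\qquad|\zeta-z|\le\frac{C|z|}{\log x}.\tag{11}$$

The second bound follows by integrating the first vertically from the real axis. The third follows from (9).

Enlarge $R$ so that $|\zeta_z-1|\le1/10$ on $\Omega$ and $1-P(R,a)>t_0$. As $\Omega$ is convex, $\zeta(\cdot,\lambda)$ is injective. Its inverse $Z(\xi,\lambda)$ is smooth and satisfies $Z_\lambda=-v(\xi,\lambda)Z_\xi$. By injectivity and conjugation symmetry, $\zeta$ is real only when $z$ is real.

**Step 3: Cancellation of poles.** For an integer $J\ge0$, define

$$K_J(z;\lambda,m)=\frac{e^{i\pi(2J-1)\zeta}}{\sin\pi\zeta}\,\gamma(\zeta,m)\,\zeta_z.$$

For fixed $(\lambda,m)$, this is meromorphic on $\Omega$. Its only possible poles are simple and lie at the real points where $\zeta=k+1$ is an integer. The residue there is $p(k|m)/\pi$.

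Let $dA$ be area measure. For $\varphi\in C_c^\infty(\Omega)$, a change of variables gives

$$I_\varphi(\lambda,m):=\int\varphi K_J\,dA=\int\varphi\{Z(\xi,\lambda)\}\,\overline{Z_\xi(\xi,\lambda)}\;\frac{e^{i\pi(2J-1)\xi}}{\sin\pi\xi}\,\gamma(\xi,m)\,dA(\xi).\tag{12}$$

In the last integral the singularities are integrable and do not move with $\lambda$, so we may differentiate under the integral sign. By (8), $I_\varphi\in\mathcal B$. For $\varphi$ supported in a fixed compact set, its norm is at most a constant times the $C^2$ norm of $\varphi$. Therefore $\langle H_J,\varphi\rangle=T(I_\varphi)$ defines a distribution $H_J$ on $\Omega$.

Given $\varphi$, define $\psi\in C_c^\infty(t_0,1)$ by $\psi\{1-P(x,a)\}=\varphi(x)$ for real $x>R$, and by $\psi=0$ elsewhere. By (10), $\zeta(x,\lambda)=k+1$ holds exactly when $1-P(x,a)=F(k|\lambda)$. Since $\bar\partial(1/z)=\pi\delta_0$, it follows that

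$$-I_{\bar\partial\varphi}(\lambda,m)=\sum_k\psi\{F(k|\lambda)\}\,p(k|m)=S_\psi(\lambda,m).$$

Now (7) gives $\bar\partial H_J=0$. By Weyl's lemma, $H_J$ is holomorphic on all of $\Omega$.

**Step 4: Every Fourier mode vanishes.** Let $z=x+iy$ with $x\ge R+10$. Fix a smooth radial function with integral one and support in the unit disc, and let $\varphi$ be its translate to $z$. The mean value property gives $H_J(z)=T(I_\varphi)$.

The last integral in (12) is then over a subset of the disc $|\xi-\zeta(z,\lambda)|\le2$. On that disc, $Z_\lambda=-vZ_\xi$ and Cauchy's estimates give

$$|Z_\lambda|+|Z_{\xi\lambda}|\le C|z|,\qquad|Z_{\lambda\lambda}|+|Z_{\xi\lambda\lambda}|\le C|z|^2.$$

The integral of $1/|\sin\pi\xi|$ over the disc is at most $Ce^{-\pi|\Im\zeta|}$. Together with (8), these bounds yield

$$|H_J(z)|\le C_J|z|^2\sup_{\lambda\in[a,b]}\exp\Big\{-\pi(2J-1)\Im\zeta-\frac\pi2|\Im\zeta|\Big\}.$$

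By (11), there is an $R_J\ge R+10$ such that $\pi(|2J-1|+1/2)\,|\Im\zeta-y|\le|y|/2$ whenever $x\ge R_J$. Since $(\pi-1)/2>1$,

$$\big|e^{-i\pi(2J-1)z}H_J(z)\big|\le C_J|z|^2e^{-|y|},\qquad x\ge R_J.$$

Carlson's theorem shows that $H_J$ vanishes on this half-plane, and hence on $\Omega$.

We have $K_{J+1}-K_J=2i\,e^{2\pi iJ\zeta}\gamma(\zeta,m)\zeta_z$, which is a holomorphic $\mathcal B$-valued function of $z$. Thus $H_{J+1}-H_J=0$ gives

$$T\{e^{2\pi iJ\zeta}\,\gamma(\zeta,m)\,\zeta_z\}=0\quad\text{for all }J\ge0\text{ and }z\in\Omega.\tag{13}$$

**Step 5: Separation of the fitted values.** Let $z=\rho e^{i\pi/4}$ with $\rho\to\infty$. By (9) and (11), $\arg v\{\zeta(z,\lambda),\lambda\}\to\pi/4$ uniformly in $\lambda$. So there is a nonempty open set $\mathcal U\subset\Omega$ on which $\Im\zeta_\lambda>0$ for all $\lambda\in[a,b]$.

Fix $z\in\mathcal U$. The function $w(\lambda)=e^{2\pi i\zeta(z,\lambda)}$ has strictly decreasing modulus and nonzero derivative, so it parametrizes a simple arc. Polynomials in $w$ are therefore dense in $C^2[a,b]$. Indeed, given $f$, approximate $\{w'(\lambda)^{-1}\partial_\lambda\}^2f$ uniformly by a polynomial in $w$, and integrate twice along the arc.

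Since $\zeta_z$ is a smooth nonvanishing function of $\lambda$, (13) now implies the case $j=0$ of

$$T\{f(\lambda)\,(\partial_\xi^j\gamma)(\zeta,m)\}=0\quad\text{for all }f\in C^2[a,b]\text{ and }z\in\mathcal U.\tag{14}$$

Differentiating (14) in $z$ and then replacing $f$ by $f/\zeta_z$ proves it for every $j$ by induction.

Finally, fix $z\in\mathcal U$ and $k\ge3$. The function

$$\tau\mapsto T\big[f(\lambda)\,\gamma\{(1-\tau)\zeta+\tau(k+1),m\}\big]$$

is holomorphic near $[0,1]$, because the first argument of $\gamma$ has real part greater than 3 there. Its $j$th derivative at zero is the left side of (14) with $f$ replaced by $(k+1-\zeta)^jf$. All these derivatives vanish, so the function vanishes at $\tau=1$. That is, $T\{f(\lambda)p(k|m)\}=0$. ∎

## Appendix B: Additional Derivations

### B.1 Proof of Theorem 2.1

Let $\nu$ be the difference between the distributions of $(\Lambda,M)$ and $(\Lambda',M')$. Under either condition, the two functions $\tilde G$ agree on some interval $(t_0,1)$. For the second condition this follows from (3).

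Thus $\int S_\psi\,d\nu=0$ for all $\psi\in C_c^\infty(t_0,1)$, and Theorem 2.2 gives

$$\int f(\lambda)\,m^ke^{-m}\,d\nu=0,\qquad k\ge3,\quad f\in C^2[a,b].$$

The function $u\mapsto\int f(\lambda)m^3e^{(u-1)m}\,d\nu$ is holomorphic for $\Re u<1$, and all its derivatives at zero vanish. It is therefore zero on the imaginary axis. By uniqueness of Fourier transforms, and since $f$ is arbitrary, $\nu$ vanishes on $\{m>0\}$.

It remains to treat the part of $\nu$ on $\{m=0\}$. Under the first condition, its image under the injective map $\lambda\mapsto F(0|\lambda)=e^{-\lambda}$ is zero. Under the second, its $\lambda$-marginal is zero. In both cases $\nu=0$. ∎

### B.2 Proof of Theorem 3.1

All constants below depend only on $a$ and $b$. Define the signed measure $\mu(I)=\mathrm E\{(M-\Lambda)1(\Lambda\in I)\}$. Then $|\mu(I)|\le2L$ for every interval $I$.

For any finite signed measure $\sigma$, interval $I\subset[a,b]$ and $g\in C^1[a,b]$, integration by parts gives

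$$\Big|\int_Ig\,d\sigma\Big|\le\{\|g\|_\infty+(b-a)\|g'\|_\infty\}\sup_{I'\subset I}|\sigma(I')|,\tag{15}$$

where the supremum is over intervals.

We have $\partial_mF(k|m)=-p(k|m)$ and $|\partial_m^2F(k|m)|\le1$. Taylor's formula applied to (2) therefore gives

$$\Big|\tilde G(t)-G(t)+\sum_{k\ge0}\int_{I_k(t)}p(k|\lambda)\,\mu(d\lambda)\Big|\le\frac V2,\tag{16}$$

where $I_k(t)=\{\lambda\in[a,b]:k_t(\lambda)=k\}$ is an interval.

**Upper bound.** On $[a,b]$ we have $p(k|\lambda)\le b^k/k!$ and $\partial_\lambda p(k|\lambda)=p(k-1|\lambda)-p(k|\lambda)$. Summing (15) over $k$ in (16) gives $D\le CL+V/2$.

**Control of $L$.** We work downward from the largest fitted values, as in the method of steps for delay equations. Put $\sigma(d\lambda)=e^{-\lambda}\mu(d\lambda)$ and $\delta=\log(1+a)$. Let $N(x)$ be the supremum of $|\sigma(I)|$ over intervals $I\subset[x,b]$, with $N(x)=0$ for $x>b$.

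Take $t=e^{-x}$ with $x\in[a,b]$. Then $k_t(\lambda)\ge0$ exactly when $\lambda\ge x$. Also, $k_t(\lambda)\ge1$ requires $(1+\lambda)e^{-\lambda}\le e^{-x}$, and hence $\lambda\ge x+\delta$. The sum in (16) equals

$$\sigma([x,b])+\sum_{k\ge1}\int_{I_k(t)}\Big(\frac{\lambda^k}{k!}-1\Big)\sigma(d\lambda).$$

The number of nonzero terms is bounded, since $I_k(t)$ is empty once $F(k|b)>e^{-a}$. By (15) and (16),

$$|\sigma([x,b])|\le D+V/2+CN(x+\delta).$$

The mass of any subinterval of $[x,b]$ is a limit of differences $\sigma([x_1,b])-\sigma([x_2,b])$ with $x_1,x_2\ge x$. As $N$ is nonincreasing, $N(x)\le2D+V+2CN(x+\delta)$.

After $\lfloor(b-a)/\delta\rfloor+1$ iterations, $N(a)\le C(D+V)$. Applying (15) with $g(\lambda)=e^\lambda$ gives

$$L\le C_1(D+V).\tag{17}$$

**Control of $V$.** The function $\omega(u)=u^3e^{3(1-u)}$ has its unique maximum on $[0,\infty)$ at $u=1$, where $\omega(1)=1$ and $\omega''(1)=-3$. Hence there is a $c_0>0$ with

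$$1-\omega(m/\lambda)\ge c_0(m-\lambda)^2\quad\text{on }[a,b]\times[0,b].$$

By Theorem 2.2, the functions $S_\psi$ approximate $m^3e^{-m}$ times any polynomial in $(\lambda,m)$. Polynomials are dense in $C^2([a,b]\times[0,b])$, and $\omega(m/\lambda)$ is $m^3e^{-m}$ times a smooth function. So for every $\eta>0$ there is a real $\psi$ such that

$$q(\lambda,m)=S_\psi(\lambda,m)+\omega(m/\lambda)$$

has $C^2$ norm at most $\eta$ on this rectangle. Taylor's formula gives

$$S_\psi(\lambda,m)-S_\psi(\lambda,\lambda)\ge(c_0-\eta/2)(m-\lambda)^2+q_m(\lambda,\lambda)(m-\lambda).$$

Evaluate this at $(\Lambda,M)$ and take expectations. The left side becomes $\int\psi\,d(\tilde G-G)$, which is at most $\|\psi'\|_1D$. The function $q_m(\lambda,\lambda)$ is bounded by $\eta$ and its derivative by $2\eta$. Thus (15) and (17) give

$$\|\psi'\|_1D\ge(c_0-\eta/2)V-C_2\eta L\ge(c_0-\eta/2-C_1C_2\eta)V-C_1C_2\eta D.$$

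Choose $\eta$ so that the coefficient of $V$ is at least $c_0/2$. This choice, and hence $\psi$, depends only on $a$ and $b$. We obtain $V\le CD$, and (17) then gives $L\le CD$. ∎

### B.3 Proof of Theorem 3.2

Let $G_n$ and $\tilde G_n$ be the functions (2) for the empirical distribution of the pairs $(\hat\lambda_i,m_i)$. On $\mathcal E$, Theorem 3.1 applies to this distribution. It therefore suffices to compare $\hat D$ with $\|\tilde G_n-G_n\|_\infty$. Let $\mathbb F_n$ be the empirical distribution function of the $A_i$.

**Sampling error.** We have

$$\mathbb F_n(t)-\tilde G_n(t)=\sum_{k\ge0}\frac1n\sum_i\{1(Y_i=k)-p(k|m_i)\}\,1\{F(k|\hat\lambda_i)\le t\}.$$

Whatever the value of $\hat{\boldsymbol\beta}$, the last indicator is that of a half-space in $\mathbf x_i$, possibly empty or all of $\mathbb R^d$.

Half-spaces have VC dimension $d+1$. For $n'$ fixed points, the expected supremum of the absolute Rademacher sum over half-spaces is thus at most $C\sqrt{dn'}$ (Vershynin, 2018, §8.3). For each $k$, symmetrize and apply this bound to the points with $Y_i=k$. Their expected number is at most $nb^k/k!$, so Jensen's inequality gives

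$$\mathrm E\|\mathbb F_n-\tilde G_n\|_\infty\le C\sqrt{d/n}\,\sum_{k\ge0}(b^k/k!)^{1/2}.\tag{18}$$

**From distribution functions to the plot.** Work on $\mathcal E$. Since $F(k|\cdot)$ is strictly decreasing, for given $k$ and $t$ at most $\sqrt n$ indices satisfy $F(k|\hat\lambda_i)=t$. Every jump of $G_n$ is therefore at most $e^b/\sqrt n$.

Put $\delta_n=\|\mathbb F_n-G_n\|_\infty$ and $e_n=\max_i|G_n(A_{(i)})-i/n|$. From $\mathbb F_n(A_{(i)}-)\le i/n\le\mathbb F_n(A_{(i)})$ we get $e_n\le\delta_n+e^b/\sqrt n$. Monotonicity of $G_n$ between consecutive order statistics gives $\delta_n\le e_n+1/n$.

Finally, $\hat r_i=\{nG_n(A_i)-A_i\}/(n-1)$, so $|\hat r_i-G_n(A_i)|\le1/(n-1)$. Sorting does not increase the maximum distance between two vectors, so $|\hat D-e_n|\le1/(n-1)$.

The theorem now follows from (18), with

$$\Delta_n=\|\mathbb F_n-\tilde G_n\|_\infty+\frac{e^b}{\sqrt n}+\frac1{n-1}.\qquad∎$$

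### B.4 Proof of Proposition 4.1

For small $h$ we have $0\le M\le b$ and $V\le Ch^2$. Integration by parts gives

$$(b-a)\,\mathrm E\{(M-\Lambda)1(\Lambda\le x)\}=x\phi_h(x)-\int_a^x\phi_h.$$

The integral is $O(h^{5/2})$, so $L\ge c'h^{3/2}$ for some $c'>0$. Chebyshev's inequality at a maximizing $x$ gives $L_n\ge c'h^{3/2}-O_p(n^{-1/2})$.

Apply Theorem 3.2 conditionally on the $\Lambda_i$, with $\mathbf x_i=\log\Lambda_i$ and $\hat{\boldsymbol\beta}=1$. Since $\sqrt n\,h^{3/2}=n^{1/14}$, we get $\sqrt n\hat D\to\infty$ in probability. When $M=\Lambda$, we have $L_n=V_n=0$, so $\sqrt n\hat D=O_p(1)$.

For the randomized residual, let $\lambda_k(u)$ solve $F(k|\lambda)=u$, and put $\kappa_u(\lambda)=\sum_{k\ge0}1\{\lambda>\lambda_k(u)\}$. This is the Poisson quantile function. Given $\Lambda$, the density of $U$ is

$$\frac{p\{\kappa_u(\Lambda)|M\}}{p\{\kappa_u(\Lambda)|\Lambda\}}=1+\phi_h'(\Lambda)\{\kappa_u(\Lambda)-\Lambda\}+\varrho(u,\Lambda),$$

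where the equation defines the remainder $\varrho$.

By (5), $\int_0^1\varrho^2\,du=e^\theta-1-\theta$ with $\theta=(M-\Lambda)^2/\Lambda$. Minkowski's inequality shows that $\mathrm E\varrho(\cdot,\Lambda)$ has $L^2(0,1)$ norm at most $CV\le Ch^2$.

Because $\int\phi_h=0$, the expectation of the middle term is

$$-\frac1{b-a}\sum_{k\ge0}\phi_h\{\lambda_k(u)\}.$$

The $k$th summand has squared $L^2$ norm $\int\phi_h(\lambda)^2p(k|\lambda)\,d\lambda\le Ch^4b^k/k!$. The sum therefore has norm at most $Ch^2$.

Hence the $\chi^2$ divergence of $U$ from the uniform distribution is at most $Ch^4$. For $n$ independent copies it is at most $(1+Ch^4)^n-1$, which tends to zero because $nh^4=n^{-1/7}$. So does the total variation distance. ∎
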